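# LEARNING A HIDDEN UNIFORM HYPERGRAPH GREEDILY

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge-detecting query asks whether a given set of vertices contains an edge of a hidden hypergraph. Chang, Fu and Shih (2018) proved that an $r$-uniform hypergraph with $n$ vertices and an unknown number $m\ge 1$ of edges can be identified, deterministically and adaptively, with at most $mr\log n+(6e)^r m^{\frac{r+1}{2}}$ such queries. In this paper, we give a short self-contained proof of their theorem by a greedy algorithm with a single loop. Under the same assumptions, the proof also gives the bound $mr\log n+6r^3m(1+\ln m)$.

## 1. Introduction

In the *hypergraph learning problem*, a hypergraph $G$ on the vertex set $[n]=\{1,\dots,n\}$ is hidden, and its edges must be recovered from *edge-detecting queries*

$$Q(S)=\begin{cases}1&\text{if the set } S\subseteq[n] \text{ contains an edge of } G,\\ 0&\text{otherwise.}\end{cases}$$

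An algorithm is *adaptive* if its queries may depend on earlier answers. For graphs, the problem arose in DNA physical mapping [7]. For hypergraphs, it is the complex model of group testing [12]. A hypergraph is *$r$-uniform* if all its edges have size $r$. Throughout, the learner knows $n$ and $r$, where $1\le r\le n$, but not the number $m$ of edges. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

Several deterministic algorithms deal with hypergraphs whose edges have size at most $r$, with no edge containing another. Chodoriwsky and Moura [5] used $O(m^r\log n)$ queries. Abasi, Bshouty and Mazzawi [1] used $O(mr\log n+(3e)^r(mr)^{\frac{r+3}{2}})$ queries when $r<m$. D'yachkov *et al.* [6] used $(1+o(1))mr\log n$ queries for fixed $m$ and $r$.

For $r$-uniform hypergraphs, Angluin and Chen [2] gave a randomized algorithm that succeeds with high probability in $O(2^{4r}m\cdot \mathrm{poly}(r,\log n))$ queries. Chang, Fu and Shih [4, Theorem 3.3] gave a deterministic algorithm with at most

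$$mr\log n+(6e)^r m^{\frac{r+1}{2}} \tag{1}$$

queries. Here $m\ge1$ is implicit, since one query is needed to recognize a hypergraph without edges. Their algorithm has three stages, each with its own analysis. It repeatedly repairs a vertex partition until every edge meets $r$ different parts, then locates the vertices used by edges across each $r$ parts, and finally runs a two-level search on those vertices.

In this paper, we prove (1) without partitions or stages. The algorithm always queries a set that contains no known edge and as many undecided $r$-sets as possible. A short induction shows that such a set contains at least a fraction $1/(mr)$ of the undecided $r$-sets. This leads to the bound $mr\log n+6r^3m(1+\ln m)$, whose second term is polynomial in $r$ and nearly linear in $m$.

## 2. Lower bound

For comparison, we recall the standard counting bound (see [3, 4]). It is not used in Section 3.

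**Theorem 2.1.** *Let $1\le m\le\binom nr$. A deterministic algorithm that learns all $r$-uniform hypergraphs on $[n]$ with $m$ edges makes at least $mr\log n-mr\log r-m\log m$ queries on one of them.*

*Proof.* Different hypergraphs must produce different sequences of binary answers, and the number of hypergraphs is

$$\binom{\binom nr}{m}\ge\left(\frac{(n/r)^r}{m}\right)^m.$$

Taking logarithms gives the bound. □

## 3. Learning an $r$-uniform hypergraph

We begin with the cost of finding one edge. The bound is due to Angluin and Chen [2], and we include a proof.

**Lemma 3.1.** *Let $G$ be $r$-uniform. Given a set $S$ with $Q(S)=1$, one can find an edge inside $S$ with at most $r\lceil\log n\rceil$ queries.*

*Proof.* List the elements of each $r$-set in decreasing order, and let $f=\{v_1>\dots>v_r\}$ be the lexicographically least edge inside $S$. Suppose that $v_1,\dots,v_{i-1}$ are known. For $t\in[n]$, put $S_t=\{v_1,\dots,v_{i-1}\}\cup(S\cap[t])$. If $t\ge v_i$, then $f\subseteq S_t$, so $Q(S_t)=1$. If $t<v_i$, then every $r$-subset of $S_t$ precedes $f$, so $Q(S_t)=0$. Hence binary search on $t$ finds $v_i$ with at most $\lceil\log n\rceil$ queries. □

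The algorithm keeps a family $F$ of *found edges* and a family $U$ of *undecided* $r$-sets. A set of vertices is *$F$-independent* if it contains no member of $F$, and *maximal* refers to inclusion.

The idea of covering the possible new edges by $F$-independent sets comes from Angluin and Chen [2], who draw these sets at random. Queries that include all vertices outside the found edges appear in [1, 6]. We choose the sets by the classical greedy rule for set cover [9, 10], which also has a counterpart in general query learning [8].

---

**Algorithm 1** GREEDY-RECONSTRUCT

1. Let $F\leftarrow\emptyset$, and let $U$ be the family of all $r$-subsets of $[n]$.
2. **while** $U\ne\emptyset$ **do**
3. &emsp;Among the maximal $F$-independent subsets of $[n]$, choose a set $S$ containing the most members of $U$, breaking ties by a fixed rule.
4. &emsp;**if** $Q(S)=0$ **then** delete from $U$ all subsets of $S$
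5. &emsp;**else** find an edge inside $S$ by Lemma 3.1 and move it from $U$ to $F$.
6. **end while**
7. **return** $F$.

---

Each pass through the loop is a *round*. It is *negative* if $Q(S)=0$ and *positive* otherwise. Table 1 shows a run on the 3-uniform hypergraph on $[5]$ with edges $123$ and $145$, where sets are written as strings.

| Round | $S$ | $Q(S)$ | Outcome | Size of $U$ afterwards |
|---|---|---|---|---|
| 1 | 12345 | 1 | edge 123 found | 9 |
| 2 | 1245 | 1 | edge 145 found | 8 |
| 3 | 2345 | 0 | 234, 235, 245, 345 deleted | 4 |
| 4–7 | 124, 125, 134, 135 | 0 | the queried set deleted | 3, 2, 1, 0 |

TABLE 1. A run of Algorithm 1

The next lemma guarantees that Line 3 always has a good choice.

**Lemma 3.2.** *Let $r\ge1$, and let $F$ and $U$ be disjoint nonempty families of $r$-subsets of a finite set $V$. Then some $F$-independent set $S\subseteq V$ contains at least $\frac{|U|}{r|F|}$ members of $U$.*

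*Proof.* We use induction on $|V|$, for all $r$ at once. If $r=1$, take $S$ to be the union of the members of $U$. Let $r\ge2$. Since $V$ has two different $r$-subsets, $|V|>r$. For $v\in V$, let $F_v$ and $U_v$ consist of the members of $F$ and of $U$ that avoid $v$.

*Case 1: no vertex lies in all members of $F$.* Then every $F_v$ is nonempty. Each $r$-set avoids exactly $|V|-r$ vertices, so

$$\sum_{v\in V}|U_v|=(|V|-r)|U|\qquad\text{and}\qquad\sum_{v\in V}|F_v|=(|V|-r)|F|.$$

Hence $|U_v|/|F_v|\ge|U|/|F|$ for some $v$. The induction hypothesis, applied to $F_v$ and $U_v$ on $V\setminus\{v\}$, gives the required set.

*Case 2: some vertex $v$ lies in all members of $F$.* If $|U_v|\ge|U|/r$, take $S=V\setminus\{v\}$. Otherwise, more than $\frac{r-1}{r}|U|$ members of $U$ contain $v$. Removing $v$ from these members and from all members of $F$ gives disjoint nonempty families $U'$ and $F'$ of $(r-1)$-subsets of $V\setminus\{v\}$. By induction, some $F'$-independent set $S'\subseteq V\setminus\{v\}$ contains at least

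$$\frac{|U'|}{(r-1)|F'|}>\frac{|U|}{r|F|}$$

members of $U'$. Take $S=S'\cup\{v\}$. □

**Theorem 3.3.** *Let $G$ be an $r$-uniform hypergraph on $[n]$ with $m\ge1$ edges. Without knowing $m$, the deterministic adaptive Algorithm 1 identifies $G$ with at most*

$$mr\log n+6r^3m(1+\ln m)$$

*edge-detecting queries. Its number of queries is also at most $mr\log n+(6e)^rm^{\frac{r+1}{2}}$.*

*Proof.* At all times, $F$ and $U$ are disjoint, every member of $F$ is an edge, and every edge lies in $F\cup U$. Indeed, a negative round deletes only non-edges. A positive round finds an edge that is not in $F$, because $S$ is $F$-independent, and that is therefore in $U$.

The first round has $S=[n]$ and is positive. Thus $1\le|F|\le m$ in every negative round. The set given by Lemma 3.2 extends to a maximal $F$-independent set, so

$$\text{each negative round multiplies } |U| \text{ by at most } 1-\tfrac1{mr}\le e^{-1/(mr)}. \tag{2}$$

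Hence $U$ shrinks in every round, and the algorithm stops with $F$ equal to the edge set of $G$. There are exactly $m$ positive rounds. By Lemma 3.1, they use at most $m(1+r\lceil\log n\rceil)\le mr\log n+(r+1)m$ queries.

It remains to count the negative rounds, which use one query each. Let $W$ be the union of all edges of $G$, so that $|W|\le mr$. Divide the $r$-subsets of $[n]$ into *classes* according to their intersection with $W$. Each class has size $\binom{n-|W|}{j}$ for some $0\le j\le r$, so there are at most $r+1$ different class sizes. The number of classes is at most

$$\sum_{i=0}^r\binom{mr}{i}\le m^r\sum_{i=0}^{mr}\binom{mr}{i}m^{-i}=m^r\left(1+\frac1m\right)^{mr}\le(em)^r.$$

The family $U$ is always a union of classes. A positive round removes an edge, which is a class by itself. In a negative round, $S$ contains $[n]\setminus W$ by maximality, so it contains either all members of a class or none.

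Define the *level* of a round to be the size of a largest class contained in $U$ when the round starts. At the start of a round of level $s$,

$$s\le|U|\le(em)^rs.$$

Suppose that $t\ge1$ negative rounds have level $s$. Comparing $|U|$ at the start of the first and of the last of them, we obtain from (2) that

$$s\le e^{-(t-1)/(mr)}(em)^rs,\qquad\text{that is,}\qquad t\le1+mr^2(1+\ln m).$$

There are at most $r+1$ levels, so the total number of queries is at most

$$mr\log n+(r+1)\bigl(m+1+mr^2(1+\ln m)\bigr)\le mr\log n+6r^3m(1+\ln m).$$

Finally, we deduce the second bound. For $r\ge2$, the inequalities $1+\ln m\le2\sqrt m$, $12\le4^r$ and $r^3\le4^r$ give

$$6r^3m(1+\ln m)\le12r^3m^{3/2}\le16^rm^{3/2}\le(6e)^rm^{\frac{r+1}{2}}.$$

For $r=1$, the set $S$ contains every member of $U$, so at most one round is negative. The total is then at most $m\log n+2m+1\le m\log n+6em$. □

## 4. Concluding Remark

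By Theorems 2.1 and 3.3, the optimal deterministic number of queries is $(1+o(1))mr\log n$ whenever $r$ is fixed and $1\le m\le n^{o(1)}$. Moreover, (2) alone limits the number of negative rounds to $1+mr\ln\binom nr$. So for all $n\ge2$ and $m\ge1$, Algorithm 1 makes $O(mr^2\log n)$ queries, with an absolute implied constant. Uniformity, which enters through the double counting in Lemma 3.2, cannot be dropped: when edge sizes may range from $2$ to $r$, Angluin and Chen [3] proved a lower bound of $\Omega((2m/r)^{r/2})$.

Line 3 need not be solved exactly. When $F\neq\emptyset$, it suffices to extend the set from Lemma 3.2 to a maximal $F$-independent set. The proof of that lemma constructs the set by removing one vertex at a time, so this version of the algorithm runs in time polynomial in $n$ and $\binom nr$.

Rödl and Sales [11] used random sampling to cover the non-edges of a uniform hypergraph by independent sets under degree conditions. We do not know an earlier statement of Lemma 3.2, although averaging over vertex deletions and passing to the link of a vertex are both standard steps.
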